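# Minimax Off-Policy Value and Gradient Estimation for Almost Every Deterministic Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** With continuous actions, a deterministic policy almost never takes an action that appears in logged data. Existing off-policy estimators bridge this gap by assuming smoothness in the action. Their mean-squared errors, $n^{-4/5}$ for the value and $n^{-4/7}$ for the gradient, have been conjectured to be optimal. We show that in a given environment almost every policy is much easier to evaluate, and that smoothness in the action is not needed. Consider policies with a linear output layer, $m$-dimensional actions, and features whose distribution has dimension $D$. Let the environment have $\beta\ge0$ derivatives in the action, and let the behavior policy be known. Averaged over the output layer, the minimax mean-squared errors for the value and the gradient are
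$$n^{-\frac{2\beta+D}{2\beta+D+m}}\qquad\text{and}\qquad n^{-\frac{2\beta+D-2}{2\beta+D+m}},$$
the latter when $2\beta+D>2$. Both approach the parametric rate as $D$ grows, even when rewards and dynamics are merely measurable in the action. Under smooth transition noise, a temporal-difference method attains these rates in finite samples, with polynomial dependence on the horizon and no conditions on nuisance estimates. If transition densities are only bounded, we obtain a slightly smaller exponent that is still independent of the horizon, and we prove that some loss is unavoidable.

## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a new policy from trajectories logged under another one. It is the basic statistical step in offline reinforcement learning (RL). For stochastic policies, marginalized density ratios give mean-squared error (MSE) of order $1/n$ with polynomial dependence on the horizon (Liu et al., 2018; Kallus and Uehara, 2020b). The policies one wants to deploy, however, are usually deterministic, and with continuous actions they have no density ratio.

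Kallus and Uehara (2020a) treat this case by smoothing the policy with a kernel. They assume an environment that is smooth in the action and nuisance estimates that converge at prescribed rates. They obtain MSE $n^{-4/5}$ for the value and $n^{-4/7}$ for the policy gradient, and conjecture that both are minimax. Smoothness in the action has since remained the standard route to evaluating such policies (Uehara et al., 2022).

The usual lower-bound argument supports this view. It fixes a policy and then hides a thin ridge in the reward along that policy's graph. But in applications the environment comes first, and many policies are evaluated in it. Policies with slightly different weights act differently at nearly all states, so one environment may be unable to hide a ridge under all of them. We therefore ask how well a *typical* deterministic policy can be evaluated in a worst-case environment.

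We answer this question with matching upper and lower bounds, summarized in Table 1. Averaging over $D$-dimensional features is worth exactly $D/2$ derivatives in the action. This has three consequences.

- Almost every policy can be evaluated without continuity in the action. For scalar actions the resulting rate beats $n^{-4/5}$ once $D>4$.
- When $D>2$, the deterministic policy gradient exists in the weak sense and can be estimated, even if the $q$-function is nowhere continuous in the action.
- The gain persists over any horizon $H$, including for stationary policies. The bounds carry factors $H^4$ and $H^6$. These are the powers in the asymptotic bounds of Kallus and Uehara (2020a), but here they hold for every $n$.

We also find the minimax rate when a given policy is perturbed by noise of any size $\sigma\in[0,1]$. The conjectured rates are the endpoint $\sigma=0$.

**Table 1.** MSE for scalar actions. Our rows concern typical policies and a known behavior policy. In the last row the features have a bounded density on $\mathbb R^d$, and logarithms are omitted.

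| | Environment | Value | Gradient | Lower bound |
|---|---|---|---|---|
| Kallus and Uehara (2020a) | smooth in action, nuisance rates | $n^{-4/5}$ | $n^{-4/7}$ | conjectured |
| **Theorems 3, 4** | $\beta$-smooth in action, smooth noise | $n^{-\frac{2\beta+D}{2\beta+D+1}}$ | $n^{-\frac{2\beta+D-2}{2\beta+D+1}}$ | matching |
| **Theorems 3, 4**, $\beta=0$ | measurable in action, smooth noise | $n^{-\frac{D}{D+1}}$ | $n^{-\frac{D-2}{D+1}}$ | matching |
| **Theorem 5** | bounded densities only | $n^{-\frac{d-1}{d+1}}$ | – | $n^{-\frac{d}{d+2}}$ |

## 2 Preliminaries

**Problem set up.** A Markov decision process (MDP) of horizon $H$ has states in standard Borel spaces $\mathcal S_t$, actions in $\mathbb R^m$, and rewards in $[0,1]$. Its mean rewards are $r_t(s,a)$ and its transition laws are $P_t(ds'\mid s,a)$. We observe $n$ independent trajectories $(S_t^i,A_t^i,R_t^i)_{t\le H}$ from a behavior policy with known Lebesgue densities $\pi^b_t(a\mid s)$. Let $\mu_t$ be the law of $S_t$ in these data, and let $\mathbb P_n$ denote the sample average.

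The evaluation policies are deterministic:
$$\tau_{\theta,t}(s)=\tau^0_t(s)+\theta x_t(s),\qquad x_t(s)=(1,\phi_t(s)),\qquad \theta\in\mathbb R^{m\times(1+d)}.$$
The base policy $\tau^0_t$ and the features $\phi_t:\mathcal S_t\to\mathbb R^d$ are known measurable maps with $\|\phi_t\|\le1$. Affine feedback is one example. A neural network is another, with $\phi_t$ its last hidden layer and $\theta$ a change in its output weights. The same $\theta$ is used at every step. We write $J(\theta)$ for the expected total reward of $\tau_\theta$, $v_t$ for its value functions, and $Z(\theta)=\nabla J(\theta)$. Matrices carry the Frobenius norm.

Let $\Theta$ be a Borel set of covered parameters: $\pi^b_t(a\mid s)\ge1/C_1$ whenever $\theta\in\Theta$ and $\|a-\tau_{\theta,t}(s)\|\le1$. For $\sigma\in[0,1]$, let $\gamma_\sigma$ be the law of a matrix with independent $N(0,\sigma^2)$ entries. The risks are
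$$\mathcal R_\sigma(\hat J)=\int_\Theta\mathbb E\,|\hat J(\theta)-J(\theta)|^2\,\gamma_\sigma(d\theta),\qquad \mathcal R_\sigma(\hat Z)=\int_\Theta\mathbb E\,\|\hat Z(\theta)-Z(\theta)\|^2\,\gamma_\sigma(d\theta).$$
At $\sigma=0$ they are the ordinary MSEs for the policy $\tau^0$. For $\sigma>0$ only the error is averaged. The target remains the exact value or gradient of each deterministic policy. We write $\|\cdot\|_\gamma$ for the $L^2(\gamma_\sigma)$ norm and $\|\cdot\|_2$ for the $L^2$ norm over the data.

The following assumption defines $D$ and is in force through Section 4.2.

**Assumption 1.** For each $t$, independent $S,S'\sim\mu_t$ satisfy $\mathbb P(\|\phi_t(S)-\phi_t(S')\|\le\rho)\le C_2\rho^D$ for all $\rho>0$.

It always holds with $D=0$. It holds with $D=d$ if the features have a bounded density. It holds with $D=k$ if they are a bi-Lipschitz image of a state with bounded density on $\mathbb R^k$.

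For a measurable $f$ from $\mathbb R^m$ to a separable Hilbert space, let $\|f\|_{C^0}=\sup\|f\|$, with **no continuity required**. For $\beta=k+\alpha$, with $k$ an integer and $\alpha\in(0,1]$, let $\|f\|_{C^\beta}$ be the largest of the sup norms of the derivatives of order at most $k$ and the $\alpha$-Hölder seminorms of those of order $k$. Throughout, $B\ge1$. Unless stated otherwise, $c$ is a constant depending only on $m,\beta,D$, the kernel $K$ below, and the numbered constants $C_j$. In particular, it does not depend on $n,\sigma,H,B$ or $d$.

**Integral kernels.** Fix an integer $\ell>\beta+D$. Let $K$ be a smooth function supported in the unit ball of $\mathbb R^m$, with integral one and vanishing moments of orders $1,\dots,\ell-1$. Put $K_h=h^{-m}K(\cdot/h)$ and
$$(\mathcal K^h_tF)(s)=\int K(u)F(s,\tau_{\theta,t}(s)+hu)\,du,\qquad \omega_t=\frac{K_h(A_t-\tau_{\theta,t}(S_t))}{\pi_t^b(A_t\mid S_t)}.$$
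Thus $\mathcal K_t^0$ evaluates $F$ at the policy's action. For $\theta\in\Theta$ and $h\in(0,1]$,
$$\mathbb E[\omega_tF(S_t,A_t)\mid S_t]=\mathcal K_t^hF(S_t),\qquad \mathbb E\,\omega_t^2\le ch^{-m},\qquad \mathbb E\|\nabla\omega_t\|^2\le ch^{-m-2}.\tag{1}$$
The first identity also holds with $\nabla=\nabla_\theta$ applied to $\omega_t$ and to $\mathcal K^h_tF$.

All rates are expressed through
$$b(h)=h^\beta\min\{1,h/\sigma\}^{D/2},\qquad h_n=\max\Big\{n^{-\frac1{2\beta+m}},\ (\sigma^D/n)^{\frac1{2\beta+D+m}}\Big\},\qquad \varepsilon_n^2=\frac1{nh_n^m}.$$
The bandwidth satisfies $h_n\le1$ and $b(h_n)=\varepsilon_n$. At $\sigma=1$, the quantities $\varepsilon_n^2$ and $\varepsilon_n^2/h_n^2$ are the rates in the abstract. At $\sigma=0$ and $m=1$, they are $n^{-4/5}$ for $\beta=2$ and $n^{-4/7}$ for $\beta=3$, respectively.

**Background on offline evaluation and policy gradient.** Kernel importance sampling for deterministic policies is due to Kallus and Zhou (2018). Later work learns the kernel metric (Lee et al., 2024), exploits piecewise constant rewards (Cai et al., 2021), or uses low-rank dynamics that are Hölder in the action (Bennett et al., 2023). For one step and a fixed policy, sharp rates appear in Mou et al. (2023) and, for integrals over a fixed submanifold, in Chen and Gao (2025). There the exponent is governed by the smoothness and the action dimension. Bonvini and Kennedy (2022) study the added cost of an unknown behavior policy. Krishnamurthy et al. (2020) and Na and Lee (2026) handle nonsmoothness by replacing the target with a smoothed one.

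Our proofs borrow from several sources. For affine policies and $H=1$, $J$ is a Radon transform of the reward, and such averages are classically known to gain derivatives in $L^2$ (Natterer, 1986; Golse et al., 1988). Lemma 1 is a version of that fact, proved by a two-point argument in the style of Kaufman (1968). The risk $\mathcal R_\sigma$ follows the smoothed analysis of Spielman and Teng (2004). Our RL estimator combines kernel tests of Bellman residuals (Uehara et al., 2020) with the potential argument of Blackwell (1956) and of defensive forecasting (Vovk et al., 2005). Assumption 2 is related to the density features of Huang et al. (2023). We know of no earlier use of the Radon gain in OPE.

## 3 Bandit Setting, $H=1$

We begin with one step and drop the time index. The following lemma drives the upper bounds.

**Lemma 1.** *Let $f(s,a)$ be measurable, with values in a separable Hilbert space and $\sup_s\|f(s,\cdot)\|_{C^\beta}\le1$. Put $I^h(\theta)=\int\mathcal K^hf\,d\mu$, and let $h\in(0,1]$.*

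*(a) $\|I^h-I^0\|_\gamma\le c\,b(h)$.*

*(b) If $2\beta+D>2$, then $I^0$ has a weak gradient in $L^2_{\rm loc}$, which is classical if $\beta>1$. If moreover $\beta>1$ or $h\le\sigma$, then $\|\nabla I^h-\nabla I^0\|_\gamma\le c\,b(h)/h$.*

At each state, the kernel's bias has size $h^\beta$ and oscillates in the action on the scale $h$. When $\theta\sim\gamma_\sigma$, the biases at two states are nearly uncorrelated unless their features lie within $h/\sigma$ of each other. Averaging over states therefore cancels most of the bias.

Our lower bounds hold for each fixed design satisfying the next condition. Its main content is that $D$ is not an underestimate.

**Condition L.** The law $\mu_1$ has no atoms. For each $\rho\in(0,1]$, the set $\phi_1(\mathcal S_1)$ is covered by $C_3\rho^{-D}$ balls of radius $\rho$. Also $\pi^b_1\le C_3$ and $\gamma_\sigma(\Theta)\ge1/2$.

For example, affine policies satisfy Assumption 1 and Condition L with $D=d$ when the state has a bounded density on the unit ball and actions are logged uniformly on a large ball.

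### 3.1 Off-Policy Deterministic Policy Evaluation

Let $\hat J^{\rm IS}=\mathbb P_n[\omega R]$ with $h=h_n$. This is the estimator of Kallus and Zhou (2018), with a higher-order kernel and a wider bandwidth.

**Theorem 1.** *Suppose $\sup_s\|r(s,\cdot)\|_{C^\beta}\le B$. For all $n\ge1$ and $\sigma\in[0,1]$,*
$$\mathcal R_\sigma(\hat J^{\rm IS})\le cB^2\varepsilon_n^2.$$
*Under Condition L, every estimator has $\mathcal R_\sigma(\hat J)\ge\varepsilon_n^2/c$ for some Bernoulli reward with $\sup_s\|r(s,\cdot)\|_{C^\beta}\le1$.*

**Remark 1.** For $\beta=0$ the hypothesis holds for every reward. The minimax risk at $\sigma=0$ is then of constant order, while for $\sigma\ge n^{-1/m}$ it is of order $(n\sigma^m)^{-D/(D+m)}$. For general $\beta$ and $D>0$, the fixed-policy rate improves as soon as $\sigma$ exceeds the classical bandwidth $n^{-1/(2\beta+m)}$.

### 3.2 Off-Policy Deterministic Policy Gradient Estimation

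The deterministic policy gradient theorem of Silver et al. (2014) assumes differentiability in the action. The next result does not. Let $\hat Z^{\rm IS}=\mathbb P_n[R\,\nabla\omega]$ with $h=h_n$.

**Theorem 2.** *Suppose $\sup_s\|r(s,\cdot)\|_{C^\beta}\le B$ and $2\beta+D>2$. Then $J$ has a weak gradient $Z$. If $\beta>1$ or $\sigma\ge n^{-1/(2\beta+m)}$, then*
$$\mathcal R_\sigma(\hat Z^{\rm IS})\le cB^2\varepsilon_n^2/h_n^2.$$
*Under Condition L, and for all values of $\beta,D,\sigma$, every estimator has $\mathcal R_\sigma(\hat Z)\ge\varepsilon_n^2/(ch_n^2)$ for some Bernoulli reward that is infinitely differentiable in the action and has $\sup_s\|r(s,\cdot)\|_{C^\beta}\le1$.*

**Remark 2.** In every case excluded from the upper bound, $\varepsilon_n/h_n\ge1$. The lower bound then rules out uniform consistency, so the threshold $2\beta+D>2$ is sharp.

## 4 Offline RL with Deterministic Policies

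Two difficulties appear when $H>1$. First, the state distributions and value functions depend on the same $\theta$ as the current action, which could undo the cancellation in Lemma 1. Second, a higher-order kernel takes negative values, so the smoothed Bellman operator can amplify errors at each step. We overcome both under the following assumption.

**Assumption 2.** Each $\mathcal S_t$ carries a known measurable reproducing kernel $\kappa_t$ with $\kappa_t(s,s)\le1$ and separable Hilbert space $\mathcal H_t$. For $t<H$,
$$P_t(ds'\mid s,a)=p_t(s'\mid s,a)\,\mu_{t+1}(ds'),$$
where $(s,a)\mapsto p_t(\cdot\mid s,a)$ is a measurable map into $\mathcal H_{t+1}$. For all $t$ and $s$, the maps $a\mapsto r_t(s,a)$ and $a\mapsto p_t(\cdot\mid s,a)$ have $C^\beta$ norm at most $B$.

We take $\kappa_1\equiv1$. We also append a one-point space $\mathcal S_{H+1}$, with $\kappa_{H+1}\equiv1$ and $p_H\equiv1$.

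For $\beta=0$, the assumption restricts only how the transition density depends on the *next* state. Suppose, for instance, that states lie in a cube of $\mathbb R^k$, and that the Lebesgue transition densities are bounded below and bounded in a Sobolev norm of order greater than $k/2$. That Sobolev space has a bounded reproducing kernel and is closed under quotients with denominators bounded below, so the assumption holds. This includes
$$s_{t+1}=F_t(s_t,a_t)+\text{Gaussian noise, conditioned to stay in the cube},$$
with $F_t$ any bounded measurable function and any rewards. The value functions may then be nowhere continuous.

### 4.1 Off-Policy Deterministic Policy Evaluation

Our estimator makes one temporal-difference (TD) pass over the trajectories. Start from $f_t^1=0$. For $i=1,\dots,n$ and all $t\le H$, set
$$\begin{aligned}V_t^i(s)&=\text{the projection of }f_t^i(s)\text{ onto }[0,H-t+1],\qquad V^i_{H+1}=0,\\ f_t^{i+1}&=f_t^i+\kappa_t(S_t^i,\cdot)\Big\{\omega_t^i\big(R_t^i+V^i_{t+1}(S^i_{t+1})\big)-V_t^i(S_t^i)\Big\}.\end{aligned}$$
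Since $\kappa_1\equiv1$, each $V_1^i$ is a constant. The estimate is $\hat J^{\rm TD}=n^{-1}\sum_iV_1^i$. Computing it takes $O(n^2H)$ kernel evaluations.

**Theorem 3.** *Under Assumptions 1 and 2, with $h=h_n$, for all $n,H\ge1$ and $\sigma\in[0,1]$,*
$$\mathcal R_\sigma(\hat J^{\rm TD})\le cB^4H^4\varepsilon_n^2.$$
*Under Condition L, the minimax risk is at least $\varepsilon_n^2/c$, even if the transitions are known.*

**Remark 3 (No nuisance rates).** The functions $V_t^i$ need not converge to $v_t$, and no density ratio is estimated. The proof shows only that the average Bellman residual is nearly orthogonal to the unit ball of $\mathcal H_t$. This suffices because the state density ratio of every policy lies in the ball of radius $B$.

### 4.2 Off-Policy Deterministic Policy Gradient Estimation

For the gradient we run a matrix-valued recursion alongside the first. Let $L=\sqrt2\int\|\nabla K\|$ and $G_t=(H-t+1)LH/h$. Start from $\tilde f^1_t=0$, and set
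$$\begin{aligned}U_t^i(s)&=\text{the projection of }\tilde f_t^i(s)\text{ onto the ball of radius }G_t,\qquad U^i_{H+1}=0,\\ \tilde f_t^{i+1}&=\tilde f_t^i+\kappa_t(S_t^i,\cdot)\Big\{\nabla\omega_t^i\,\big(R_t^i+V^i_{t+1}(S^i_{t+1})\big)+\omega_t^i\,U^i_{t+1}(S^i_{t+1})-U_t^i(S_t^i)\Big\}.\end{aligned}$$
The estimate is $\hat Z^{\rm TD}=n^{-1}\sum_iU_1^i$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $2\beta+D>2$. Then $J$ has a weak gradient $Z$, which is classical if $\beta>1$. If $\beta>1$ or $\sigma\ge n^{-1/(2\beta+m)}$, then with $h=h_n$,*
$$\mathcal R_\sigma(\hat Z^{\rm TD})\le cB^4H^6\varepsilon_n^2/h_n^2.$$
*Under Condition L, the minimax risk is at least $\varepsilon_n^2/(ch_n^2)$, even if the transitions are known.*

The averaged bounds give guarantees for individual policies, with no randomization.

**Corollary 1.** *Fix an MDP satisfying Assumptions 1 and 2. Let $h$ be the largest power of two not exceeding $n^{-1/(2\beta+D+m)}$. For Lebesgue-almost every $\theta\in\Theta$,*
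$$\mathbb E|\hat J^{\rm TD}(\theta)-J(\theta)|^2=O\big(n^{-\frac{2\beta+D}{2\beta+D+m}}\log^2n\big).$$
*If $2\beta+D>2$, then also*
$$\mathbb E\|\hat Z^{\rm TD}(\theta)-Z(\theta)\|^2=O\big(n^{-\frac{2\beta+D-2}{2\beta+D+m}}\log^2n\big).$$

**Remark 4 (Policy selection).** An exactly optimal policy may lie in the exceptional null set. However, any policy chosen independently of the evaluation data falls under Theorem 3 once noise of size $\sigma$ is added to its output layer. Given $N$ such perturbed candidates, select the covered one with the largest estimate. Its expected regret against the best covered candidate is at most twice the expected largest error, hence at most $cB^2H^2\sqrt N\,\varepsilon_n$.

### 4.3 Evaluation without Smooth Noise

Finally, we remove all smoothness. Take $m=1$, $d\ge2$, a common state space, and $\phi_t=\phi$. We replace Assumptions 1 and 2 by the following.

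**Assumption 3.** There is a probability measure $\nu$ under which $\phi(s)$ has a Lebesgue density at most $B$. The initial law and all transition laws have $\nu$-densities at most $B$.

We combine cumulative importance weights over a sparse grid of bandwidths, following Smolyak (1963). Take $\ell>d$, $L_0=K$, and $L_j=K_{2^{-j}}-K_{2^{1-j}}$ for $j\ge1$. With $k=\lceil\frac2{d+1}\log_2n\rceil$, define
$$\hat J^{\rm cum}=\sum_{t=1}^H\ \sum_{j_1+\dots+j_t\le k}\mathbb P_n\Big[R_t\prod_{u=1}^t\frac{L_{j_u}(A_u-\tau_{\theta,u}(S_u))}{\pi^b_u(A_u\mid S_u)}\Big].$$

**Theorem 5.** *(a) Under Assumption 3, for each $\delta>0$, all $\theta\in\Theta$ outside a set of $\gamma_1$-measure at most $\delta$ satisfy*
$$\mathbb E|\hat J^{\rm cum}(\theta)-J(\theta)|^2\le C(\log n)^{6H}\,n^{-\frac{d-1}{d+1}}\qquad\text{for all }n\ge2,$$
*where $C$ depends only on $\delta,H,d,B,C_1,K$.*

*(b) Let $H\ge2$, $\tau^0=0$, $\Theta$ be the unit ball, and the behavior policy be uniform on $[-3,3]$. There are a state space, a feature map, and constants $B,c'>0$ depending only on $d$ with the following property. For all large $n$ and every estimator, some MDP satisfying Assumption 3 has*
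$$\mathbb E|\hat J(\theta)-J(\theta)|^2\ge c'\,n^{-\frac d{d+2}}/\log n$$
*on a subset of $\Theta$ of $\gamma_1$-measure at least $c'$.*

Bounded densities alone thus give an exponent that is independent of $H$ and tends to one as $d$ grows. Part (b) shows that they cannot give the exponent $d/(d+1)$ of Theorem 3.

## 5 Conclusion and Future Work

We determined the minimax rates for the value and gradient of deterministic policies at every level of perturbation. For typical policies, feature dimension substitutes for smoothness in the action.

Three questions remain open. We assume a known behavior policy, whereas Kallus and Uehara (2020a) allow it to be estimated, so a doubly robust version would be useful. We have not shown that the powers of $H$ in Theorems 3 and 4 are optimal. Finally, the two exponents in Theorem 5 differ by $2/\{(d+1)(d+2)\}$.

## Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

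Let $\lambda$ be a signed measure on the unit ball, of total variation at most $c$, that annihilates polynomials of degree less than $\ell$. Put $g(s,a)=\int f(s,a+hu)\lambda(du)$. We first prove
$$\Big\|\int g(s,\tau_\theta(s))\,\mu(ds)\Big\|_\gamma\le c\,b(h).\tag{2}$$

**Smoothing the bias.** Consider the Taylor polynomial of $f(s,\cdot)$ at $a$ of degree $\lceil\beta\rceil-1$, taken to be zero if $\beta=0$. Its remainder at $a+y$ is at most $c\|y\|^\beta$. Since $\lambda$ annihilates this polynomial, $\|g\|\le ch^\beta$. This proves (2) when $\sigma\le h$, so suppose $\sigma>h$.

Let $N_v$ be the $N(0,v^2I_m)$ density. Its derivatives of order $\ell$ also annihilate the Taylor polynomial. Hence the derivatives of order $\ell$ of $f(s,\cdot)*N_v$ are bounded by $cv^{\beta-\ell}$. Expanding this convolution to order $\ell-1$ under $\lambda$, and using the bound on $\|g\|$ when $v\le h$, gives
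$$\sup_a\|(g(s,\cdot)*N_v)(a)\|\le ch^\beta\min\{1,h/v\}^{\ell-\beta}.\tag{3}$$

**Two states.** Fix $s,s'$ and let $\theta\sim\gamma_\sigma$. Given $\theta x(s')$, the vector $\theta x(s)$ is Gaussian with covariance $v^2I_m$, where $v=\sigma\,{\rm dist}(x(s),{\rm span}\,x(s'))$.

Let $e$ be a unit vector in the direction of $\phi(s)-\phi(s')$. The vector $(-\langle e,\phi(s')\rangle,e)$ has norm at most $\sqrt2$, is orthogonal to $x(s')$, and has inner product $\|\phi(s)-\phi(s')\|$ with $x(s)$. Therefore $v\ge\sigma\|\phi(s)-\phi(s')\|/\sqrt2$. Conditioning on $\theta x(s')$ and applying (3),
$$\Big|\int\big\langle g(s,\tau_\theta(s)),g(s',\tau_\theta(s'))\big\rangle\,\gamma_\sigma(d\theta)\Big|\le ch^{2\beta}\min\Big\{1,\frac{h/\sigma}{\|\phi(s)-\phi(s')\|}\Big\}^{\ell-\beta}.$$
Integrate over $\mu\otimes\mu$, splitting the feature distance into dyadic shells. By Assumption 1, the square of the left side of (2) is at most
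$$ch^{2\beta}\sum_{j\ge0}(2^jh/\sigma)^D\,2^{-j(\ell-\beta)}\le c\,b(h)^2,$$
because $\ell-\beta>D$. This proves (2).

**Part (a).** Apply (2) with $\lambda=K(u)du-\delta_0$.

**Part (b).** For $h>0$, $I^h$ is smooth in $\theta$. Row $i$ of $\nabla I^h-\nabla I^{h/2}$ equals
$$h^{-1}\iint\partial_i(K_{1/2}-K)(u)\,f(s,\tau_\theta(s)+hu)\otimes x(s)\,du\,\mu(ds).$$
By integration by parts, $\partial_i(K_{1/2}-K)$ annihilates polynomials of degree less than $\ell$. Applying (2) to $f\otimes x$ gives
$$\|\nabla I^h-\nabla I^{h/2}\|_\gamma\le c\,b(h)/h.$$
Sum this bound over the bandwidths $2^{-j}h$, $j\ge0$. Successive terms have ratio at most $2^{1-\beta}$ in general, and equal to $2^{1-\beta-D/2}$ when $h\le\sigma$. Under either hypothesis, $\nabla I^{2^{-j}h}$ therefore converges in $L^2(\gamma_\sigma)$ to a limit within $c\,b(h)/h$ of $\nabla I^h$.

For $\sigma>0$ this convergence, and that in (a), also hold in $L^2_{\rm loc}$. The limit is then the weak gradient of $I^0$. Taking $\sigma=h=1$ gives existence whenever $2\beta+D>2$. If $\beta>1$, then $I^0$ is continuously differentiable and $\nabla I^h\to\nabla I^0$ uniformly, which also covers $\sigma=0$. ∎

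### A.2 Proof of Theorems 1 and 2

**Upper bounds.** Apply Lemma 1 to $r/B$. By (1), the value estimator has risk at most $c\{B^2b(h)^2+1/(nh^m)\}$. The gradient estimator has risk at most $h^{-2}$ times this quantity. Here Lemma 1(b) applies because $\sigma\ge n^{-1/(2\beta+m)}$ implies $h_n\le\sigma$. Now set $h=h_n$.

**A prior for the lower bounds.** Let $h=h_n$ and $\rho=\min\{1,h/\sigma\}$, so that $nh^{2\beta+m}\rho^D=1$. Fix a nonzero smooth $\psi$ supported in $(0,1)^m$, and a constant $\eta\in(0,1)$ to be chosen below.

Partition $\mathcal S$ into at most $c\rho^{-D}$ cells $Q_k$, each of mass at most $\rho^D$ and feature diameter at most $\eta\rho$. To do so, use the covering in Condition L and then split heavy cells, which is possible because $\mu$ has no atoms.

Draw $u$ uniformly from $[0,1)^m$, and draw independent uniform signs $\zeta_{k,z}$ for $z\in\mathbb Z^m$. Let the reward be Bernoulli with mean
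$$r(s,a)=\frac12+c_0h^\beta\sum_{k,z}\zeta_{k,z}\,1_{Q_k}(s)\,\psi\Big(\frac{a-\tau^0(s)}h-z-u\Big).$$
The bumps have disjoint supports. For a small constant $c_0$, we have $r\in[1/4,3/4]$ and $\|r(s,\cdot)\|_{C^\beta}\le1$.

Reveal $u$ to the estimator. Each observation involves at most one sign, so the signs are independent under the posterior. Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most
$$c\,n\,c_0^2h^{2\beta}\rho^Dh^m=c\,c_0^2.$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. The same bound holds after averaging over the other signs. Hence, for every $u$,
$$\mathbb E\,{\rm var}(\zeta_{k,z}\mid\text{data})\ge1-\mathbb E\big|\mathbb E[\zeta_{k,z}\mid\text{data}]\big|\ge1/2.$$

**Lower bound for the value.** We have $J(\theta)=\frac12+c_0h^\beta\sum_{k,z}\zeta_{k,z}I_{k,z}$, where
$$I_{k,z}=\int_{Q_k}\psi(\theta x(s)/h-z-u)\,\mu(ds).$$
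The Bayes risk at $\theta$ is the expected posterior variance of $J(\theta)$. It is therefore at least
$$\frac{c_0^2h^{2\beta}}2\,\mathbb E_u\sum_{k,z}I_{k,z}^2=\frac{c_0^2h^{2\beta}}2\sum_k\iint_{Q_k^2}\Psi\Big(\frac{\theta(x(s)-x(s'))}h\Big)\mu(ds)\mu(ds'),\tag{4}$$
where $\Psi(y)=\int\psi(v+y)\psi(v)\,dv$. This function is Lipschitz, and $\Psi(0)>0$.

Within a cell, the argument of $\Psi$ has mean norm at most $\sqrt m\,\sigma\eta\rho/h\le\sqrt m\,\eta$ under $\gamma_\sigma$. Since $\gamma_\sigma(\Theta)\ge1/2$, a small enough $\eta$ makes the integral of the $\Psi$ term over $\Theta$ at least $\Psi(0)/4$. By Cauchy–Schwarz, $\sum_k\mu(Q_k)^2\ge\rho^D/c$. The integrated Bayes risk is thus at least $h^{2\beta}\rho^D/c=\varepsilon_n^2/c$.

**Lower bound for the gradient.** Replace $I_{k,z}$ by $\nabla I_{k,z}$. In (4), $\Psi$ is then replaced by $h^{-2}\langle x(s),x(s')\rangle\Psi_1$, where
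$$\Psi_1(y)=\int\langle\nabla\psi(v+y),\nabla\psi(v)\rangle\,dv.$$
Again $\Psi_1$ is Lipschitz with $\Psi_1(0)>0$. Within a cell, $\langle x(s),x(s')\rangle\ge1-\|\phi(s)-\phi(s')\|^2/2\ge1/2$. The same argument gives $\varepsilon_n^2/(ch^2)$. ∎

### A.3 Proof of Theorem 3

For the lower bound, fix the transitions, use the prior of Section A.2 for the first reward, and set later rewards to zero. Draw the first reward independently of the next state given $(S_1,A_1)$. The rest of the trajectory then carries no information about the signs, so Section A.2 applies unchanged. This also proves the lower bound in Theorem 4.

For the upper bound we need some notation. Let $E$ be a Euclidean space. For bounded $g:\mathcal S_t\to E$ and $w\in\mathcal H_t$, write
$$\iota g=\int\kappa_t(s,\cdot)\otimes g(s)\,\mu_t(ds)\in\mathcal H_t\otimes E,\qquad\langle w,g\rangle_t=\int wg\,d\mu_t.$$
The reproducing property gives $\|\iota g\|\le\sup\|g\|$ and $\|\langle w,g\rangle_t\|\le\|w\|_{\mathcal H_t}\|\iota g\|$. We first analyze one stage, dropping $t$.

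**Lemma 2.** *Let $\mathcal C$ be a nonempty closed convex subset of the centered ball of radius $G$ in $E$. Let $(S_i,Y_i)$ be adapted to a filtration $(\mathcal F_i)$, with $S_i\sim\mu$ independent of $\mathcal F_{i-1}$. Suppose*
$$\mathbb E[Y_i\mid\mathcal F_{i-1},S_i]=g_i(S_i)+e_i(S_i),$$
*where $g_i,e_i$ are bounded $\mathcal F_{i-1}$-measurable functions and $g_i$ takes values in $\mathcal C$. Suppose also that $\|\iota e_i\|\le G\Delta$ and $\mathbb E\|Y_i\|^2\le G^2v$, for constants $\Delta\ge0$ and $v\ge1$. Define $f_1=0$, $V_i={\rm Proj}_{\mathcal C}\circ f_i$, and $f_{i+1}=f_i+\kappa(S_i,\cdot)(Y_i-V_i(S_i))$. Then*
$$\Big\|\frac1n\sum_{i=1}^n\iota(V_i-g_i)\Big\|_2\le G\big(3\Delta+5\sqrt{v/n}\big).$$

*Proof.* The increment $\xi_i=f_{i+1}-f_i$ satisfies
$$\mathbb E\|\xi_i\|^2\le4G^2v,\qquad\mathbb E[\xi_i\mid\mathcal F_{i-1}]=\iota(g_i-V_i)+\iota e_i.$$
For $f\in E$, $y\in\mathcal C$ and $z={\rm Proj}_{\mathcal C}f$, we have
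$$\langle f,y-z\rangle=\langle f-z,y-z\rangle+\langle z,y-z\rangle\le0+\|y\|^2/4.$$
Apply this at each $s$ and integrate to get $\langle f_i,\iota(g_i-V_i)\rangle\le G^2/4$. With $a_i^2=\mathbb E\|f_i\|^2$, it follows that
$$a_{i+1}^2\le a_i^2+2G\Delta a_i+5G^2v.$$
So $a=\max_{i\le n+1}a_i$ satisfies $a^2\le2nG\Delta a+5nG^2v$, which gives $a\le2nG\Delta+G\sqrt{5nv}$. Finally,
$$\sum_i\iota(g_i-V_i)=f_{n+1}-\sum_i\iota e_i-\sum_i\big(\xi_i-\mathbb E[\xi_i\mid\mathcal F_{i-1}]\big).$$
The three terms have $L^2$ norms at most $a$, $nG\Delta$ and $2G\sqrt{nv}$. The last bound uses orthogonality of martingale increments. ∎

**Bias part.** Write $P_tV(s,a)=\langle p_t(\cdot\mid s,a),V\rangle_{t+1}$ and $\eta_t(s,a)=(r_t(s,a),p_t(\cdot\mid s,a))$. Define an operator $M_t^h(\theta):\mathcal H_t\to\mathbb R\oplus\mathcal H_{t+1}$ by
$$M_t^hw=\int w\,\mathcal K_t^h\eta_t\,d\mu_t.$$
As a Hilbert–Schmidt operator, $M_t^h$ is the integral $I^h$ of Lemma 1 for $f(s,a)=\eta_t(s,a)\otimes\kappa_t(s,\cdot)$. This $f$ does not depend on $\theta$ and has $C^\beta$ norm at most $\sqrt2B$. Hence
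$$\Delta_t(\theta):=\|M_t^h-M_t^0\|_{\rm HS}\qquad\text{satisfies}\qquad\|\Delta_t\|_\gamma\le cB\,b(h).\tag{5}$$
The adjoint of $M_t^h$ maps $(y,\iota V)$ to $\iota\mathcal K_t^h(yr_t+P_tV)$. So for every bounded scalar $V$ and every bounded $E$-valued $U$,
$$\begin{aligned}\|\iota(\mathcal K_t^h-\mathcal K_t^0)(r_t+P_tV)\|&\le\Delta_t(1+\sup|V|),\\ \|\iota(\mathcal K_t^h-\mathcal K_t^0)P_tU\|&\le\Delta_t\sup\|U\|.\end{aligned}\tag{6}$$
These bounds are uniform in $V$ and $U$, which may therefore depend on $\theta$ and on the data.

**Bellman residuals.** Fix $\theta\in\Theta$ and $h\in(0,1]$. Let $T_tV=\mathcal K_t^0(r_t+P_tV)$ be the exact Bellman operator, and let $\mathcal F_i$ be generated by the first $i$ trajectories. Apply Lemma 2 at stage $t$ with
$$Y_i=\omega_t^i\big(R_t^i+V^i_{t+1}(S^i_{t+1})\big),\qquad g_i=T_tV_{t+1}^i,\qquad e_i=(\mathcal K_t^h-\mathcal K_t^0)(r_t+P_tV_{t+1}^i).$$
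By (1) and (6), its hypotheses hold with $\mathcal C=[0,H-t+1]$, $G=H$, $\Delta=\Delta_t$ and $v=ch^{-m}$. Put $\bar V_t=n^{-1}\sum_iV_t^i$. Since $T_t$ is affine,
$$\|\iota(\bar V_t-T_t\bar V_{t+1})\|_2\le cH\{\Delta_t+(nh^m)^{-1/2}\}.$$

**Telescoping.** Call $w\in\mathcal H_t$ *admissible* if it is a probability density with respect to $\mu_t$ and $\|w\|_{\mathcal H_t}\le B$. Start at stage $t$ from a nonrandom admissible $w_t$ and follow $\tau_\theta$. At each later stage $u$, the state has a density $w_u$ that is a mixture of the functions $p_{u-1}(\cdot\mid s,a)$. It is therefore admissible. Since $v_u=T_uv_{u+1}$,
$$\langle w_t,\bar V_t-v_t\rangle_t=\sum_{u=t}^H\langle w_u,\bar V_u-T_u\bar V_{u+1}\rangle_u.$$
Consequently,
$$\|\langle w_t,\bar V_t-v_t\rangle_t\|_2\le cBH\,\Gamma(\theta),\qquad\Gamma(\theta):=\sum_{u=1}^H\{\Delta_u(\theta)+(nh^m)^{-1/2}\}.\tag{7}$$
For $t=1$ and $w_1=1$, the left side is $\|\hat J^{\rm TD}-J\|_2$. At $h=h_n$, (5) gives $\|\Gamma\|_\gamma\le cBH\varepsilon_n$. Squaring (7) and integrating over $\Theta$ completes the proof. ∎

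### A.4 Proof of Theorem 4

Let $w_1=1,w_2,\dots,w_H$ be the state densities under $\tau_\theta$, as in Section A.3.

**Existence of the gradient.** We have $M_t^0w_t=(J_t,w_{t+1})$, where $J_t$ is the expected reward at stage $t$. Hence $J=\Phi(M_1^0,\dots,M_H^0)$ for a fixed continuous polynomial $\Phi$ on a product of Hilbert spaces. Its derivative in the $t$-th argument at this point is the functional $M\mapsto\langle Mw_t,(1,\iota v_{t+1})\rangle$.

The operators $M_t^h(\theta)$ are uniformly bounded. By Lemma 1, $M_t^h\to M_t^0$ and $\nabla M_t^h\to\nabla M_t^0$ in $L^2(\gamma_1)$ as $h\to0$. So the derivatives of $\Phi$, evaluated at $(M_t^h)_t$, converge boundedly in measure. We may therefore pass to the limit in $L^2(\gamma_1)$ in the chain rule for the smooth function $\Phi(M_1^h,\dots,M_H^h)$. This shows that $J$ has the weak gradient
$$Z=\sum_t\big\langle(\nabla M_t^0)w_t,(1,\iota v_{t+1})\big\rangle.$$
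For $\beta>1$, this is the classical chain rule.

**Bias part.** Let $\mathcal D_tF=\nabla_\theta\mathcal K_t^hF$, with $F$ held fixed. Explicitly,
$$\mathcal D_tF(s)=-h^{-1}\int F(s,\tau_{\theta,t}(s)+hu)\,\nabla K(u)\,du\;x_t(s)^\top,\tag{8}$$
so $\|\mathcal D_tF\|\le(L/h)\sup|F|$. Replacing $\nabla M_t^0$ by $\nabla M_t^h$ in the formula for $Z$ gives
$$Z^h=\sum_t\langle w_t,\mathcal D_t(r_t+P_tv_{t+1})\rangle_t.$$
With $\Delta_t'=\|\nabla M_t^h-\nabla M_t^0\|$, we have $\|Z^h-Z\|\le BH\sum_t\Delta'_t$. If $\beta>1$ or $h\le\sigma$, Lemma 1(b) gives
$$\|\Delta_t'\|_\gamma\le cB\,b(h)/h.\tag{9}$$

**Estimation part.** Fix $\theta\in\Theta$. Apply Lemma 2 to the second recursion, with $\mathcal C$ the ball of radius $G_t$ and
$$g_i=\mathcal D_t(r_t+P_tV_{t+1}^i)+\mathcal K_t^0P_tU^i_{t+1},\qquad e_i=(\mathcal K_t^h-\mathcal K_t^0)P_tU^i_{t+1}.$$
Here $\|g_i\|\le LH/h+G_{t+1}=G_t$. By (1) and (6), the other hypotheses hold with $G=G_1=LH^2/h$, $\Delta=\Delta_t$ and $v=ch^{-m}$.

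Put $\bar U_t=n^{-1}\sum_iU_t^i$. Test the conclusion of the lemma against $w_t$ and sum over $t$. The sum telescopes, because $\langle w_t,\mathcal K_t^0P_t\bar U_{t+1}\rangle_t=\langle w_{t+1},\bar U_{t+1}\rangle_{t+1}$. We obtain
$$\Big\|\hat Z^{\rm TD}-\sum_t\langle w_t,\mathcal D_t(r_t+P_t\bar V_{t+1})\rangle_t\Big\|_2\le cBH^2\,\Gamma/h.$$

It remains to replace $\bar V_{t+1}$ by $v_{t+1}$. Each $p_t(\cdot\mid s,a)$ is admissible, so (7) gives
$$\|P_t(\bar V_{t+1}-v_{t+1})(s,a)\|_2\le cBH\,\Gamma\qquad\text{for every }(s,a).$$
By (8) and Minkowski's inequality, the replacement costs at most $cBH\Gamma/h$ per stage. Altogether,
$$\|\hat Z^{\rm TD}-Z\|_2\le cBH^2\,\Gamma(\theta)/h+BH\sum_t\Delta_t'(\theta).\tag{10}$$
Set $h=h_n$, square, and integrate using (5) and (9). ∎

### A.5 Proof of Corollary 1

Take $\sigma=1$, and write $\Delta_t(\theta;h)$ to show the bandwidth. By (5), the series
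$$\sum_{j\ge0}\frac{\Delta_t(\theta;2^{-j})^2}{(1+j)^2\,b(2^{-j})^2}$$
has a finite $\gamma_1$-integral, so it is finite for almost every $\theta$. For such $\theta$, $\Delta_t(\theta;h)=O(h^{\beta+D/2}\log(1/h))$ along powers of two. By (9), the same holds for $h\Delta_t'(\theta;h)$ when $2\beta+D>2$. Substitute these bounds into (7) and (10). ∎

### A.6 Proof of Theorem 5(a)

In this section, constants may also depend on $H,d,B$, and $p_u$ denotes the $\nu$-density of $P_u$. For a multi-index $j=(j_1,\dots,j_t)$, write $|j|=\sum_uj_u$.

**Variance part.** By successive conditioning, the random variable in the $(t,j)$ term of $\hat J^{\rm cum}$ has second moment at most $c2^{|j|}$. There are at most $ck^H$ terms. So the standard deviation of $\hat J^{\rm cum}$ is at most $ck^H2^{k/2}n^{-1/2}$.

**The mean of one term.** Let $Q_u^i$ be the integral operator on $L^2(\nu)$ with kernel
$$Q_u^i(s,s')=\int L_i(a-\tau_{\theta,u}(s))\,p_u(s'\mid s,a)\,da.$$
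At the last stage $u=t$, use $r_t(s,a)$ in place of $p_u$. Let $Q_0(s,s')$ be the initial density at $s'$, and assign it level $0$. All these kernels are bounded by $c$. For $\theta\in\Theta$, the $(t,j)$ term has mean
$$J_{t,j}=\langle1,Q_0Q_1^{j_1}\cdots Q_t^{j_t}1\rangle_{L^2(\nu)}.$$

**Two consecutive factors.** Let $Q,Q'$ be consecutive factors, at levels $i,i'$. We claim that
$$\int\|QQ'\|_{\rm HS}^2\,d\gamma_1\le c\,2^{-(d-1)i'}.\tag{11}$$
This is trivial for $i'=0$, so let $i'\ge1$. We have
$$\|QQ'\|_{\rm HS}^2=\int Q(s_0,s)\,Q(s_0,\tilde s)\,Q'(s,s_2)\,Q'(\tilde s,s_2)\,d\nu^{\otimes4}.$$
Fix the four states and condition on $\theta x(s_0)$ and $\theta x(\tilde s)$. This fixes every factor except $Q'(s,s_2)$.

Let $\rho$ be the distance from $\phi(s)$ to a line through $\phi(s_0)$ and $\phi(\tilde s)$. The conditional standard deviation of $\theta x(s)$ is at least $\rho/\sqrt2$. This follows as in Section A.1, with $e$ the unit normal from the line towards $\phi(s)$. By (3) with $\beta=0$, the $\gamma_1$-integral of the integrand is at most $c\min\{1,2^{-i'}/\rho\}^\ell$ in absolute value.

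A tube of radius $y$ around a line has volume at most $cy^{d-1}$ inside the unit ball. Hence $\nu\{s:\rho\le y\}\le cy^{d-1}$. Summing over dyadic shells proves (11).

**Bias part.** Define
$$\Xi(\theta)^2=1+\sum\frac{2^{(d-1)i'}\,\|QQ'\|^2_{\rm HS}}{(1+i)^2(1+i')^2},$$
where the sum runs over the finitely many types of consecutive pairs and over all levels $i,i'$. By (11), $\int\Xi^2d\gamma_1\le c$. So $\Xi^2\le c/\delta$ outside a set of measure at most $\delta$.

The product defining $J_{t,j}$ can be grouped into the pairs $(0,1),(2,3),\dots$ or into the pairs $(1,2),(3,4),\dots$. In one of these groupings, the levels of the second members sum to at least $|j|/2$. Unpaired factors have bounded operator norm. Therefore
$$|J_{t,j}|\le c\,\Xi^H(1+|j|)^{2H}2^{-(d-1)|j|/4}.$$

In particular, $\sum_jJ_{t,j}$ converges absolutely when $\Xi<\infty$. Its partial sum over $\{0,\dots,N\}^t$ is the same operator product with $K_{2^{-N}}$ at every stage. We show that, for almost every $\theta$, this tends to the expected stage-$t$ reward of $\tau_\theta$. For each $(s,s')$, almost every action is a Lebesgue point of $p_u(s'\mid s,\cdot)$ and of $r_u(s,\cdot)$. Also $\tau_{\theta,u}(s)$ has a density under $\gamma_1$. By Fubini's theorem, for almost every $\theta$ the kernels converge $\nu^{\otimes2}$-almost everywhere, and bounded convergence gives the claim.

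The bias is thus at most
$$\sum_t\sum_{|j|>k}|J_{t,j}|\le c\,\Xi^Hk^{3H}2^{-(d-1)k/4}.$$
Since $2^k\asymp n^{2/(d+1)}$, combining this with the variance bound proves part (a). ∎

### A.7 Proof of Theorem 5(b)

Only the second reward will be nonzero, so we may take $H=2$. Constants depend only on $d$. We first construct a model whose state has an unobserved component. We then conceal that component in an observed state by random relabeling, a device also used by Foster et al. (2022).

**Construction.** Let $N_0=\lceil6n^{1/(d+2)}\rceil$, $h=6/N_0$, and $\alpha=c_0h^{d/2}/\sqrt{\log n}$. Split $[-3,3)$ into $N_0$ half-open intervals of length $h$, and let $j(a)$ be the index of the interval containing $a$.

A state is a pair $(y,z)$, with $y$ in the unit ball of $\mathbb R^d$ and $z\in\{\pm1\}^{N_0}$. Set $\phi(y,z)=y$. Let $\nu$ and the initial law be uniform. The second reward at state $(y',z)$ and action $a'$ is $(1+z_{j(a')})/2$, or zero if $a'\notin[-3,3)$.

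Let $\{\theta_k\}$ be a maximal $h/2$-separated subset of $\Theta$. Let $\mathcal J_k(y')$ index the at most three intervals that meet $[\theta_kx(y')-h,\theta_kx(y')+h]$. For independent uniform signs $\zeta_k$, put
$$W(y,a,y',z)=\alpha\sum_k\zeta_k\,1\{|a-\theta_kx(y)|\le h\}\sum_{j\in\mathcal J_k(y')}z_j.$$
Let $[W]$ be $W$ clipped to $[-1/2,1/2]$. From a state with feature $y$, under action $a$, the next state $(y',z)$ has $\nu$-density $1+[W]$. This is a density because $[W]$ is odd in $z$.

By a volume comparison in a slab, at most $ch^{-d}$ indices $k$ contribute to $W$ at any point. Hoeffding's inequality then shows that $W$ is sub-Gaussian with variance proxy $c\,c_0^2/\log n$. For small $c_0$ and large $n$, it follows that at every point
$$\mathbb E_\zeta(W-[W])^2\le n^{-2}.\tag{12}$$

**Testing one sign.** Suppose $z$ is unobserved. In the data, $(y,a,y',a')$ is uniform, and the reward is Bernoulli with mean $(1+F_\zeta)/2$. Here $F_\zeta=\mathbb E_z\big[[W]\,z_{j(a')}\big]$, with $z$ uniform, so $|F_\zeta|\le1/2$. The value is
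$$J_\zeta(\theta)=\tfrac12+\tfrac12\,\mathbb E_{y,y'}F_\zeta(y,\theta x(y),y',\theta x(y')).$$
By (12), at every point $F_\zeta$ is within $1/n$ in $L^2(\zeta)$ of $\alpha\sum_k\zeta_k\chi_k$, where
$$\chi_k=1\{|a-\theta_kx(y)|\le h\}\,1\{j(a')\in\mathcal J_k(y')\}.$$

Fix $\theta\in\Theta$, choose $k$ with $\|\theta-\theta_k\|\le h/2$, and let $\zeta'$ be $\zeta$ with $\zeta_k$ flipped. Under $\tau_\theta$, we always have $\chi_k=1$. Hence
$$J_\zeta(\theta)-J_{\zeta'}(\theta)=\alpha\zeta_k+O(1/n)\quad\text{in }L^2(\zeta),$$
and $1/n=o(\alpha)$.

Under the behavior policy, $\chi_k=1$ with probability at most $ch^2$. The Kullback–Leibler divergence between the two sample laws is at most $2n\,\mathbb E(F_\zeta-F_{\zeta'})^2$. Its mean over $\zeta$ is therefore at most
$$c\,n(\alpha^2h^2+n^{-2})=O(1/\log n).$$
So, with probability tending to one over $\zeta$, the two values differ by at least $\alpha/2$ while the total variation distance is $o(1)$. The two-point inequality now shows that every estimator errs by at least $\alpha/4$ with probability at least $1/2-o(1)$, averaged over $\zeta$. This holds uniformly in $\theta\in\Theta$.

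**Concealing $z$.** Replace $z$ in the state by an observed coordinate in $[0,1]$. Split $[0,1]$ into $N$ equal cells, where $N$ is a multiple of $2^{N_0}$. Assign labels $z$ to the cells uniformly at random, subject to each label being used equally often. Define rewards and transitions through the label of the cell. Each assignment gives a fully observed MDP that satisfies Assumption 3 and has value $J_\zeta$.

The $n$ second-stage states fall in distinct cells with probability at least $1-n^22^{N_0}/N$. On that event, after averaging over assignments, those cells are a uniform sample without replacement, independent of the rest of the data. Taking $N$ large therefore makes the added information negligible.

Averaging over $\theta$, some choice of signs and assignment satisfies
$$\int_\Theta\mathbb P\big(|\hat J(\theta)-J(\theta)|\ge\alpha/4\big)\,\gamma_1(d\theta)\ge\gamma_1(\Theta)/3.$$
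The integrand is then at least $1/6$ on a set of measure at least $\gamma_1(\Theta)/6$. On that set, the MSE is at least $\alpha^2/96\ge c'n^{-d/(d+2)}/\log n$. ∎
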